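# Three Adaptive Controllers for Fully Actuated Euler–Lagrange Systems: Exponential Tracking Without Excitation and a Sharp Condition for Global Exponential Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present three adaptive tracking controllers with an assignable exponential rate for linearly parameterized, fully actuated Euler–Lagrange systems. Positions and velocities are measured exactly, the inertia matrix has unknown positive upper and lower bounds, and the reference is bounded together with two derivatives. The first controller is time invariant, keeps all signals bounded, and achieves exponential tracking *without any excitation assumption*, with an overshoot that depends on the solution. The second contains an explicit exponential factor and gives one global exponential tracking estimate for all references and initial errors. The third may execute a temporary probing motion. It gives a global exponential estimate for the tracking *and* parameter errors, with constants independent of the initial errors, whenever the *reference* is interval exciting. When the inertia basis functions are bounded, no controller can achieve this for any other reference.

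## 1 Introduction

The controller of Slotine and Li [2] makes a fully actuated Euler–Lagrange (EL) system track asymptotically despite unknown parameters. Uniform convergence of all errors follows when the regressor along the reference is persistently exciting (PE) [3]. Estimators with memory replace PE by interval excitation (IE) [4], and related schemes give finite-time estimation [5] or finite-time regulation [6].

The closest work is that of Cervantes-Pérez, Romero, Ortega, Santibáñez and Sandoval [1]. Their Propositions 3 and 5 state global exponential stability (GES) of the tracking and parameter errors when a power-balance regressor is IE along the closed-loop solution. This result has three limitations:

- The hypothesis concerns a solution that is not known beforehand, and no exponential conclusion is available when it fails.
- The constants produced by the proof depend on the excitation time and level of that solution.
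- Proposition 5 of [1] needs bounds on the unknown inertia and Coriolis matrices.

Exponential convergence under deficient excitation is known in other settings. Shen *et al.* [7] obtain it for first-order plants with known input gain, by separating excited and unexcited parameter directions. Glushchenko and Lastochkin [8] assume a known input matrix and semi-persistent excitation. Exponential regulation without PE has been achieved by event-triggered identification [9] and by growing gains [10]. An obstacle for EL systems is that an estimate can fit all the data and still have a singular or indefinite inertia matrix.

Our designs rest on three modifications.

- **M1.** The least squares plus dynamic regressor extension and mixing (LS+DREM) estimator [11] uses a determinant. We use the principal minors of all orders, each with a self-adjusting gain.
- **M2.** We use a feedback gain that is quadratic in the estimated inertia. It gives exponential decay whatever the sign of that estimate.
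- **M3.** We compare the excitation of the actual motion with that of the reference, and probe only if the former falls behind.

The contributions are as follows.

- **C1.** The excitation hypothesis of [1] is removed for exponential tracking. The rate is assignable, and no plant bounds are needed (Proposition 1).
- **C2.** With a time-varying factor, the tracking estimate has a constant that depends only on the rate and the inertia bounds. The torque is bounded along each solution. So is the feedback gain, if the reference acceleration is Lipschitz (Proposition 2).
- **C3.** The GES estimate, with constants independent of the initial errors, holds under IE of the reference alone (Proposition 3). This condition can be checked offline and covers references for which the controllers of [1] do not satisfy the estimate (Section 5.2).
- **C4.** For bounded inertia basis functions, the condition in C3 is necessary. Moreover, if the inertia can be scaled within the model class, no locally Lipschitz time-invariant controller with bounded states achieves C2 (Proposition 4).

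Section 2 states the problem and Section 3 prepares the estimator. Section 4 contains the controllers, Section 5 shows their sharpness, and Section 6 concludes. One technical lemma is proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between symmetric matrices are inequalities of quadratic forms. Constants hidden in $O(\cdot)$ may depend on the solution under consideration.

## 2 System Dynamics and Control Problem Formulation

### 2.1 System dynamics

Consider
$$
M(q,\theta)\ddot q+C(q,\dot q,\theta)\dot q+\nabla U(q,\theta)+R(\theta)\dot q=\tau, \tag{1}
$$
where $q,\tau\in\mathbb R^n$, the signals $q,\dot q$ are measured, and $\theta\in\mathbb R^w$ is unknown. The functions $M,U,R$ are known and linear in the parameter. The matrix $M$ is symmetric, and $M,U$ are $C^2$ in $q$. (In [1], $U$ is only $C^1$; the extra derivative ensures uniqueness of solutions.) The matrix $C$ is built from the Christoffel symbols, so that
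$$
\dot M(q,\vartheta)=C(q,\dot q,\vartheta)+C(q,\dot q,\vartheta)^\top\qquad\text{for every }\vartheta\in\mathbb R^w. \tag{2}
$$

**Assumption 1.** There are unknown constants $m_1,m_2>0$ such that $m_1I\le M(q,\theta)\le m_2I$ for all $q$.

Define the locally Lipschitz regressor $Y$ by
$$
Y(q,\dot q,v,a)\vartheta:=M(q,\vartheta)a+C(q,\dot q,\vartheta)v+\nabla U(q,\vartheta)+R(\vartheta)\dot q. \tag{3}
$$
For a $C^2$ curve $r$, put $W_r:=Y(r,\dot r,\dot r,\ddot r)$, so that (1) reads $W_q\theta=\tau$. By (2),
$$
W_r=\tfrac{d}{dt}A(r,\dot r)+B(r,\dot r), \tag{4}
$$
where
$$
A(q,\dot q)\vartheta:=M(q,\vartheta)\dot q,\qquad B(q,\dot q)\vartheta:=-C(q,\dot q,\vartheta)^\top\dot q+\nabla U(q,\vartheta)+R(\vartheta)\dot q.
$$

**Definition 1.** Let $\mathcal N_r:=\{\vartheta: W_r(t)\vartheta=0\text{ for all }t\ge0\}$. The curve $r$ is *exciting* if $\mathcal N_r=\{0\}$.

A decreasing family of subspaces of $\mathbb R^w$ is eventually constant. Hence $r$ is exciting exactly when $W_r$ is IE, that is, when $\int_0^TW_r^\top W_r\,dt>0$ for some $T$.

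### 2.2 Problem formulation

A *reference* is a $C^2$ curve $q_\star$ with $q_\star,\dot q_\star,\ddot q_\star$ bounded. Given an estimate $\hat\theta$, set
$$
\tilde q:=q-q_\star,\quad \tilde\theta:=\hat\theta-\theta,\quad x_q:=\operatorname{col}(\tilde q,\dot{\tilde q}),\quad x:=\operatorname{col}(x_q,\tilde\theta).
$$
Fix any rate $\lambda>0$ and put $b:=2\lambda$. We seek the estimates
$$
\|x_q(t)\|\le c\,e^{-\lambda t}\|x(0)\|, \tag{5}
$$
$$
\|x(t)\|\le c\,e^{-\lambda t}\|x(0)\|, \tag{6}
$$
for all $t\ge0$ and all $x(0)$, with $c$ independent of $x(0)$. Inequality (6) is the GES estimate of [1, Proposition 5], with the rate now prescribed. As in [1], the auxiliary controller states are initialized by the designer.

## 3 Background Material

### 3.1 The linear regression equation

We use the classical filtered force balance [12]:
$$
\begin{aligned}
\Phi&:=A(q,\dot q)+Z,\qquad \dot Z=-\Phi+B(q,\dot q),\qquad Z(0)=-A(q(0),\dot q(0)),\\
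\dot y&=-y+\tau,\qquad y(0)=0.
\end{aligned} \tag{7}
$$
By (4), $\dot\Phi=-\Phi+W_q$ and $\Phi(0)=0$, so $y=\Phi\theta$. We then apply the first stage of LS+DREM [11], without forgetting:
$$
\dot F=-F\Phi^\top\Phi F,\quad F(0)=I,\qquad \dot\mu=F\Phi^\top(y-\Phi\mu),\quad\mu(0)=0. \tag{8}
$$
Put $G:=I-F$. For $1\le k\le w$, let $\Delta_k$ be the sum of the $k\times k$ principal minors of $G$. In particular, $\Delta_w=\det G$.

**Lemma 1.** Along any solution:

1. $\mu=G\theta$ and $0\le G\le I$.
2. For $t>0$, $\ker G(t)=\{\vartheta:W_q\vartheta=0\text{ on }[0,t]\}$.
3. Each $\Delta_k$ is nonnegative, bounded and nondecreasing.
4. If $G$ has rank $k\ge1$, its nonzero eigenvalues are at least $\Delta_k$.

*Proof.* Differentiation shows that $F=(I+\mathcal G)^{-1}$, where $\mathcal G(t):=\int_0^t\Phi^\top\Phi$, and that $F^{-1}(\mu-\theta)$ is constant. Thus $\mu-\theta=-F\theta$, which is the identity used in [11], and part 1 follows.

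Part 2 follows from $\ker G=\ker\mathcal G$, $\dot\Phi=-\Phi+W_q$ and $\Phi(0)=0$.

The ordered eigenvalues of $G$ are nondecreasing in time and lie in $[0,1]$, and $\Delta_k$ is their $k$th elementary symmetric function. This gives part 3. At rank $k$, $\Delta_k$ is the product of the nonzero eigenvalues, which gives part 4. ∎

### 3.2 Self-adjusting estimation gains

For $1\le k\le w$, define
$$
\dot\gamma_k=(\gamma_k+\Delta_k)(1-\gamma_k\Delta_k),\quad\gamma_k(0)=0,\qquad\xi_k:=\gamma_k\Delta_k. \tag{9}
$$

**Lemma 2.**

1. The gain $\gamma_k$ is nonnegative and bounded along each solution. It vanishes identically if $\Delta_k$ does.
2. The function $\min\{\xi_k,1\}$ is nondecreasing.
3. If $\max\{\xi_k(t_0),\Delta_k(t_0)^2\}\ge a$ with $0<a\le1$, then $\xi_k(t)\ge1-e^{-a(t-t_0)}$ for $t\ge t_0$.

*Proof.* Comparison with zero gives $\gamma_k\ge0$. Then $\dot\gamma_k\le\gamma_k+\Delta_k$, so $\gamma_k$ is bounded on bounded intervals. If $\Delta_k\equiv0$, uniqueness gives $\gamma_k\equiv0$. If $\Delta_k(t')>0$, then $\dot\gamma_k<0$ whenever $t\ge t'$ and $\gamma_k>1/\Delta_k(t')$. This proves part 1.

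Since $\gamma_k\dot\Delta_k\ge0$, we have $\dot\xi_k\ge(\xi_k+\Delta_k^2)(1-\xi_k)$. Hence $u:=\max\{1-\xi_k,0\}$ satisfies $\dot u\le-(\xi_k+\Delta_k^2)u$ almost everywhere, which proves part 2. Under the hypothesis of part 3, monotonicity gives $\xi_k+\Delta_k^2\ge a$ for $t\ge t_0$, and the claim follows by integration. ∎

Set $\gamma:=12b\sum_k\gamma_k$, $\Gamma:=\gamma G$ and $\xi:=\xi_w$. By Lemma 1,
$$
\gamma(G\hat\theta-\mu)=\Gamma\tilde\theta,\qquad \Gamma\ge12b\,\xi I\ge0. \tag{10}
$$

## 4 Three New Adaptive Controllers

### 4.1 A common structure

The controllers differ only in two signals $\beta,\chi\in[0,1]$. The signal $\beta$ increases the damping, and $\chi$ redirects the motion towards a fixed periodic $C^2$ curve $p$. The first two controllers have $\chi\equiv0$ and do not use $p$ or the state $\eta$ below.

Define
$$
h:=\dot p-\dot q_\star+b(p-q_\star),\qquad v:=\dot q_\star-b\tilde q+\chi h,\qquad s:=\dot q-v. \tag{11}
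$$
From now on, $Y$ stands for $Y(q,\dot q,v,\dot v-bs)$. The control law is
$$
\tau=Y\hat\theta-Ks,\qquad K:=b\big[I+M(q,\hat\theta)^2\big]+YLL^\top Y^\top, \tag{12}
$$
with
$$
\begin{aligned}
\dot{\hat\theta}&=-\gamma(G\hat\theta-\mu)-b\chi\eta,\\
\dot\eta&=-(\Gamma+b\chi I)\eta,&\eta(0)&=\hat\theta(0),\\
\dot L&=(\lambda\beta I-\Gamma)L,&L(0)&=I.
\end{aligned} \tag{13}
$$
The variable $s$ comes from [2]. The last term of $K$ is a nonlinear damping in the sense of [13], weighted here by the remaining uncertainty.

In all three designs $\chi(0)=0$, and $\beta,\chi,\dot\chi$ are locally Lipschitz in the state and continuous in time. Thus $\dot v$ is available without measuring acceleration, and solutions are unique.

For the analysis, let
$$
\dot S=-\Gamma S,\quad S(0)=I,\qquad \rho:=e^{\lambda\int_0^t\beta},\qquad\zeta:=e^{-b\int_0^t\chi},\qquad d:=\zeta\hat\theta(0)-\theta.
$$
By (10), $\|S\|\le1$. Substitution in (13) gives
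$$
L=\rho S,\qquad\eta=\zeta S\hat\theta(0),\qquad\tilde\theta=Sd=\eta-S\theta. \tag{14}
$$
Note that $\|d\|\le\|\tilde\theta(0)\|+\|\theta\|$, and that $d=\tilde\theta(0)$ as long as $\chi$ has been zero. From (3) and (11),
$$
(W_q-Y)\vartheta=M(q,\vartheta)(\dot s+bs)+C(q,\dot q,\vartheta)s\quad\text{for all }\vartheta, \tag{15}
$$
$$
\dot{\tilde q}=-b\tilde q+s+\chi h. \tag{16}
$$
If $\vartheta\in\theta+\mathcal N_q$, then $W_q\vartheta=\tau$. By (2), (12) and (15), the function $V_\vartheta:=\frac12s^\top M(q,\vartheta)s$ therefore satisfies
$$
\dot V_\vartheta=-2bV_\vartheta-s^\top Ks+s^\top Y(\hat\theta-\vartheta),\qquad\vartheta\in\theta+\mathcal N_q. \tag{17}
$$

**Lemma 3.** Under Assumption 1, every solution exists on $[0,\infty)$, and all states except possibly $L$ are bounded. Moreover,
$$
\dot V_\theta\le-2bV_\theta+\frac{\|d\|^2}{4\rho^2}. \tag{18}
$$
If $\rho(t)\ge e^{\lambda(t-T)}$ and $\|d(t)\|\le\bar d$ for all $t\ge0$, then
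$$
\|s(t)\|\le\sigma e^{-\lambda t},\qquad\sigma^2:=\frac1{m_1}\Big(m_2\|s(0)\|^2+\frac{e^{2\lambda T}\bar d^{\,2}}{4\lambda}\Big). \tag{19}
$$

*Proof.* By (14),
$$
s^\top Y\tilde\theta=\frac{(L^\top Y^\top s)^\top d}{\rho}\le\|L^\top Y^\top s\|^2+\frac{\|d\|^2}{4\rho^2}.
$$
Together with (17), this gives (18). Since $\rho\ge1$, the signal $s$ is bounded on the maximal interval of existence. By (16), so are $q$ and $\dot q$.

The equation $\dot Z=-Z-A+B$ now shows that $Z$, $\Phi$ and $y=\Phi\theta$ are bounded. Lemmas 1 and 2 and (14) bound $F,\mu,\gamma_k,\eta,\hat\theta$, and give $\|L\|\le e^{\lambda t}$. Hence there is no finite escape time. Integrating (18), with $2b=4\lambda$, gives (19). ∎

### 4.2 A time-invariant controller that needs no excitation

**Proposition 1.** Consider (1) under Assumption 1, with the controller (7)–(13) and $\beta\equiv\chi\equiv0$. For every reference and every $x(0)$:

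1. All states, the gain $K$ and the torque are bounded. Moreover, $\|x(t)\|\le c\|x(0)\|$, where $c$ depends only on $\lambda,m_1,m_2$.
2. There is $\theta_\infty\in\theta+\mathcal N_q$ such that
$$
\|x_q(t)\|+\|\hat\theta(t)-\theta_\infty\|=O(e^{-2\lambda t}).
$$

In particular, $\theta_\infty=\theta$ whenever the motion $q$ is exciting.

*Proof.* Here $L=S$ and $\|\tilde\theta\|\le\|\tilde\theta(0)\|$. By (18), $V_\theta\le V_\theta(0)+\|\tilde\theta(0)\|^2/(8b)$. Together with (16) and $s(0)=\dot{\tilde q}(0)+b\tilde q(0)$, this gives the inequality in part 1. Since $\dot v=\ddot q_\star-b\dot{\tilde q}$ is bounded, so are $Y$, $K$ and $\tau$.

We prove part 2 in three steps. They use $\chi\equiv0$, but not the value of $\beta$. In these steps $c$ denotes constants that may depend on the solution.

*Step 1: the estimate converges.* By Lemma 1, there is $t_0$ such that $\ker G(t)=\mathcal N_q$ for all $t\ge t_0$. Let $\Pi$ be the orthogonal projector onto $\mathcal N_q^\perp$, and let $k$ be its rank. If $k\ge1$, then $\Delta_k(t_0)>0$. By Lemma 2, we may enlarge $t_0$ so that $\xi_k\ge3/4$ for $t\ge t_0$. Lemma 1 then gives
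$$
\Gamma=\Pi\Gamma\Pi\ge12b\,\xi_k\Pi\ge9b\,\Pi,\qquad t\ge t_0.
$$
If $k=0$, then $\Gamma=\Pi=0$. In both cases $(I-\Pi)S$ equals a constant matrix $S_\infty$ for $t\ge t_0$, and
$$
S=S_\infty+O(e^{-9bt}),\qquad\operatorname{range}S_\infty\subset\mathcal N_q. \tag{20}
$$
Thus $\theta_\infty:=\theta+S_\infty\tilde\theta(0)$ lies in $\theta+\mathcal N_q$, and $\hat\theta-\theta_\infty=O(e^{-9bt})$.

*Step 2: an integral estimate.* Let $M_\infty:=M(q,\theta_\infty)$ and $E:=\frac12s^\top M_\infty s$. The function $E$ is bounded, but it may be negative. Apply (17) with $\vartheta=\theta_\infty$. Since $q,s,Y$ are bounded and $M(q,\hat\theta)^2-M_\infty^2=O(e^{-9bt})$, there is $c_0>0$ such that
$$
\dot E\le-D+c_0e^{-9bt},\qquad D:=b\,s^\top(I+M_\infty+M_\infty^2)s.
$$
Every real $u$ satisfies $1+u+u^2\ge\max\{3/4,\,3u,\,-u\}$. Applying this to the eigenvalues of $M_\infty$ gives
$$
D\ge\tfrac{3b}{4}\|s\|^2,\qquad D\ge6bE,\qquad D\ge-2bE. \tag{21}
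$$
Put $\bar E:=E+\frac{c_0}{9b}e^{-9bt}$, so that $\dot{\bar E}\le-D$.

The third inequality in (21) gives $\dot{\bar E}\le2b\bar E$. If $\bar E$ were negative at some time, it would therefore tend to $-\infty$. Since it is bounded, $\bar E\ge0$.

The second inequality gives $\dot E\le-6bE+c_0e^{-9bt}$, and hence $\bar E\le ce^{-6bt}$. The first inequality now yields
$$
\tfrac{3b}{4}\int_t^\infty\|s\|^2\le\int_t^\infty D\le\bar E(t)\le ce^{-6bt}. \tag{22}
$$

*Step 3: a pointwise estimate.* By (17), $\dot V_\theta\le c\|s\|$, so $\frac{d}{dt}V_\theta^{3/2}\le c\|s\|^2$. For $t\ge1$, choose $t'\in[t-1,t]$ with $\|s(t')\|^2\le\int_{t-1}^t\|s\|^2$. By (22),
$$
V_\theta(t)^{3/2}\le V_\theta(t')^{3/2}+c\int_{t-1}^t\|s\|^2=O(e^{-6bt}).
$$
Consequently,
$$
s=O(e^{-2bt}). \tag{23}
$$
Equation (16) then gives $x_q=O(e^{-bt})=O(e^{-2\lambda t})$. ∎

### 4.3 A controller with one estimate for all references

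The constant in part 2 of Proposition 1 depends on the solution. To remove this dependence we borrow the exponential scaling of [10], and apply it only to $YS$. With $\beta\equiv1$, the controller stores the bounded state $S$ and uses $L=e^{\lambda t}S$.

**Proposition 2.** Consider (1) under Assumption 1, with the controller (7)–(13), $\beta\equiv1$ and $\chi\equiv0$.

1. Estimate (5) holds for every reference and every $x(0)$, with $c$ depending only on $\lambda,m_1,m_2$.
2. Along each solution the stored states and the torque are bounded, and part 2 of Proposition 1 holds.
3. If $\ddot q_\star$ is Lipschitz, then $YLL^\top Y^\top=O(e^{-2\lambda t})$. In particular, $K$ is bounded along each solution.

*Proof.* Apply (19) with $T=0$ and $\bar d=\|\tilde\theta(0)\|$. From (16),
$$
\|\tilde q(t)\|\le\big(\|\tilde q(0)\|+\sigma/\lambda\big)e^{-\lambda t},\qquad\|\dot{\tilde q}\|\le\|s\|+b\|\tilde q\|. \tag{24}
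$$
This proves part 1.

By Lemma 3, the stored states and $Y$ are bounded. Steps 1–3 of the preceding proof apply unchanged, so (20) and (23) hold. Since $K=O(e^{bt})$, we get $Ks=O(e^{-bt})$, which proves part 2.

For part 3, boundedness of $\tau$ implies that of $\ddot q$. All arguments of $Y$ are then bounded and Lipschitz in time, and hence so is $Y$. For $\vartheta\in\mathcal N_q$, equations (2) and (15) give
$$
Y\vartheta=-\tfrac{d}{dt}\big[M(q,\vartheta)s\big]+\big[C(q,\dot q,\vartheta)^\top-bM(q,\vartheta)\big]s.
$$
By (23), the integral of $Y\vartheta$ over $[t,t+e^{-bt}]$ is $O(e^{-2bt})$, so its average there is $O(e^{-bt})$. Since $Y$ is Lipschitz, $Y(t)\vartheta$ differs from this average by $O(e^{-bt})$. Hence $Y\vartheta=O(e^{-bt})$. By (20), $YS=O(e^{-bt})$, and therefore $YL=O(e^{-\lambda t})$. ∎

### 4.4 A GES controller

An exciting reference may come to rest while the system is still far from it. The third controller recovers the information lost in this way. Temporary probing is a known device [14], as is leakage of the estimate [15]. Here they must stay exactly off for small initial errors and end quickly enough for large ones.

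Let $p$ be an exciting $C^2$ curve of period $P$. If any exciting curve exists, such a $p$ is obtained by extending a sufficiently long initial piece of it to a periodic curve. The choice depends only on the model structure. If no exciting curve exists, take $p=0$.

Run a copy of the equations for $Z$, $F$ and $\gamma_w$ with $(q_\star,\dot q_\star)$ in place of $(q,\dot q)$. Denote the resulting signal $\xi$ by $\xi_\star$. Lemma 2 and the statements about $G$ and $\Delta_k$ in Lemma 1 apply to the copy, and its states are bounded.

Choose a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
$$
\beta:=\varphi(3\xi_\star),\qquad\chi:=\varphi(3\xi_\star)\,\big[1-\varphi(12\xi)\big]. \tag{25}
$$
Thus $\chi=0$ if $\xi_\star\le1/3$ or $\xi\ge1/6$, and $\chi=1$ if $\xi_\star\ge2/3$ and $\xi\le1/12$. The derivative $\dot\chi$ is computed from (9) and $\dot\Delta_w=\operatorname{tr}\big(\operatorname{adj}(G)F\Phi^\top\Phi F\big)$, together with their copies. No acceleration is involved.

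**Lemma 4.** Let $p$ be exciting. There are $\delta,\delta_0>0$, depending only on $p$ and the model structure, with the following property. If $t_0\ge0$ is a multiple of $P$ and $\|q-p\|+\|\dot q-\dot p\|\le\delta$ on $[t_0,t_0+P]$, then $\Delta_w(t_0+P)\ge\delta_0$.

The proof is in the Appendix.

**Proposition 3.** Consider (1) under Assumption 1, with the controller (7)–(13), (25). For every reference and every $x(0)$, all states, the gain $K$ and the torque are bounded.

1. If $q_\star$ is exciting, then (6) holds for all $x(0)$. The constant $c$ depends on the plant, the reference and the design, but not on $x(0)$. Moreover, $\chi(t)=0$ for $t\ge c+\lambda^{-1}\ln(1+\|x(0)\|)$, and $\chi\equiv0$ if $\|x(0)\|$ is small enough.
2. If $q_\star$ is not exciting, then $\beta\equiv\chi\equiv0$ and Proposition 1 applies.

*Proof.* If $q_\star$ is not exciting, the determinant in the copy vanishes identically. Then $\xi_\star\equiv0$, which gives part 2.

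Let $q_\star$ be exciting. By Lemmas 1 and 2, $\xi_\star$ first reaches $1/3$ at a finite time $T_1$ and $2/3$ at a finite time $T_2$, and $\xi_\star\ge2/3$ afterwards. Hence, for every solution,
$$
\chi=0\text{ on }[0,T_1],\qquad\rho(t)\ge e^{\lambda(t-T_2)}\text{ for all }t\ge0.
$$
In the rest of this proof, $c$ and $c_1$ denote constants independent of $t$ and $x(0)$.

*Step 1: small initial errors.* Suppose first that $x(0)=0$. Then $d=0$ on $[0,T_1]$, so (18) and (16) give $q=q_\star$ there. Thus $\xi(T_1)=\xi_\star(T_1)=1/3$.

The full initial state depends continuously on $x(0)$. By continuous dependence of solutions, there is $\varepsilon>0$ such that $\|x(0)\|\le\varepsilon$ implies $\xi(T_1)\ge1/6$. For these solutions, Lemma 2 gives $\xi\ge1/6$ for $t\ge T_1$. Therefore $\chi\equiv0$, and $\Gamma\ge2bI$ for $t\ge T_1$. It follows that
$$
\|\tilde\theta(t)\|\le e^{\lambda(T_1-t)}\|\tilde\theta(0)\|,\qquad t\ge0.
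$$
Apply (19) with $T=T_2$ and $\bar d=\|\tilde\theta(0)\|$, and then (24). This proves (6) for $\|x(0)\|\le\varepsilon$.

*Step 2: duration of the probing.* Now let $x(0)$ be arbitrary, and put $X:=1+\|x(0)\|$. By (19) and (16),
$$
\|s(t)\|\le cXe^{-\lambda t},\qquad\|\tilde q(t)\|\le cX. \tag{26}
$$
Suppose that $\xi(t')\le1/12$ for some $t'\ge T_2$. By Lemma 2, $\xi\le1/12$ on $[0,t']$, so $\chi=1$ on $[T_2,t']$. On this interval, (11) and (16) show that $z:=q-p$ satisfies $\dot z=-bz+s$. Hence
$$
\|z(t)\|+\|\dot z(t)\|\le c_1Xe^{-\lambda t},\qquad T_2\le t\le t', \tag{27}
$$
with $c_1$ independent of $t'$.

Let $t_0$ be the least multiple of $P$ such that $t_0\ge T_2$ and $c_1Xe^{-\lambda t_0}\le\delta$. Either $\xi(t_0+P)>1/12$, or (27) holds with $t'=t_0+P$. In the second case, Lemma 4 gives $\Delta_w(t_0+P)\ge\delta_0$.

In both cases, part 3 of Lemma 2 applies at time $t_0+P$ with $a:=\min\{1/12,\delta_0^2\}$. Thus
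$$
\xi(t)\ge1-e^{-1}>1/6\qquad\text{for }t\ge t_1:=t_0+P+1/a.
$$
The choice of $t_0$ gives $e^{\lambda t_1}\le cX$. Since $\chi=0$ for $t\ge t_1$, this proves the bound on the probing time.

*Step 3: the global estimate.* We always have $\chi\le1$ and $\|S\|\le1$. For $t\ge t_1$, we have $\chi=0$ and $\Gamma\ge2bI$. Therefore
$$
\max\{\chi(t),\|S(t)\|\}\le e^{\lambda(t_1-t)}\le cXe^{-\lambda t},\qquad t\ge0. \tag{28}
$$
At each $t\ge T_2$, either $\chi=1$ or $\xi>1/12$. By (10), both alternatives give $\Gamma+b\chi I\ge bI$. Since $\|\eta\|$ is nonincreasing before $T_2$,
$$
\|\eta(t)\|\le e^{b(T_2-t)}\|\hat\theta(0)\|\le cXe^{-\lambda t},\qquad t\ge0.
$$
Insert these bounds in $\tilde\theta=\eta-S\theta$, and insert (26) and (28) in (16). As $b>\lambda$, we obtain
$$
\|x(t)\|\le cXe^{-\lambda t}.
$$
If $\|x(0)\|>\varepsilon$, then $X\le(1+1/\varepsilon)\|x(0)\|$. Together with Step 1, this proves (6).

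Finally, $\lambda\beta I-\Gamma\le-3\lambda I$ for $t\ge t_1$, so $L$ is bounded. The other states are bounded by Lemma 3. Since $\chi$ vanishes after $t_1$, the signal $\dot v$ is bounded, and so are $Y$, $K$ and $\tau$. ∎

**Remark 1.** The proof of part 1 is unchanged if we take $\beta\equiv1$ in (25). For non-exciting references, the controller then reduces to that of Proposition 2. A single controller therefore satisfies (5) for every reference and (6) for every exciting one, with constants that may depend on the reference. It does not need to know which case occurs.

## 5 Sharpness and Comparison

### 5.1 Two impossibility results

In this subsection a controller is a deterministic causal law that does not depend on the true parameter and yields unique closed-loop solutions. It receives the measurements, the reference and an initial guess $\hat\theta(0)$.

**Proposition 4.** Let $\theta$ satisfy Assumption 1.

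1. Suppose that $M(\cdot,\vartheta)$ is bounded for each $\vartheta$, as for revolute manipulators. If $q_\star$ is not exciting, no controller achieves (6) for all plants in a neighborhood of $\theta$. This holds even if the whole reference is known in advance and $c,\lambda$ depend on the plant.
2. Suppose that some $\theta'$ has $M(\cdot,\theta')=2M(\cdot,\theta)$ and the same $U$ and $R$ as $\theta$. Consider a finite-dimensional controller
$$
\dot\omega=f(\omega,u),\qquad\tau=k(\omega,u),\qquad u:=(q,\dot q,q_\star,\dot q_\star,\ddot q_\star),
$$
with $f,k$ everywhere defined and locally Lipschitz, and with $\omega(0)$ determined by $\hat\theta(0)$ and $u(0)$. Suppose that $\omega$ is bounded along solutions with $q_\star\equiv0$. Then (5) cannot hold for both plants with $c$ independent of the reference.

*Proof.* For part 1, take $0\ne\vartheta\in\mathcal N_{q_\star}$ so small that $\theta+\vartheta$ lies in the neighborhood and satisfies Assumption 1. For the plant $\theta$ with $x(0)=0$, estimate (6) forces $q\equiv q_\star$ and $\hat\theta\equiv\theta$. The torque is $W_{q_\star}\theta=W_{q_\star}(\theta+\vartheta)$. Hence the same signals solve the closed loop with the plant $\theta+\vartheta$. Its parameter error is the constant $-\vartheta$, which contradicts (6).

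For part 2, suppose that such a $c$ exists. Let $r(t):=0$ for $t\le0$ and $r(t):=e^{-1/t}r_0$ for $t>0$, where $r_0\ne0$. Use the reference $r(t-T)$, and start both plants at $q=\dot q=0$ with $\hat\theta(0)=\theta$.

By (5), the plant $\theta$ tracks exactly. On $[0,T]$ it is at rest, so the same signals solve the closed loop with $\theta'$. On this interval both controller states equal the bounded solution $\omega_0$ obtained for $q_\star\equiv0$.

Choose $T_j\to\infty$ with $\omega_0(T_j)\to\bar\omega$, and shift time by $T_j$. On some interval $[0,t']$ with $t'>0$, the two closed-loop solutions converge to those starting from $(0,0,\bar\omega)$ with reference $r$. The shifted tracking errors are at most $ce^{-\lambda T_j}\|\theta-\theta'\|$, so both limits have $q=r$. They therefore have the same controller state and the same torque.

Subtracting their equations of motion gives $M(r,\theta)\ddot r+C(r,\dot r,\theta)\dot r=0$. By (2), $\dot r^\top M(r,\theta)\dot r$ is constant on $[0,t']$, and hence zero. This contradicts $\dot r\ne0$ for $t>0$. ∎

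For bounded inertia basis functions, Propositions 3 and 4 show that **estimate (6) is achievable if and only if the reference is exciting**.

### 5.2 A comparison with the power-balance controllers

The regressor $\Omega$ of [1] is the output of a stable first-order filter, started at zero, with input $W_q^\top\dot q$. If $\vartheta\in\mathcal N_q$, then $\Omega^\top\vartheta\equiv0$. Thus IE of $\Omega$ implies that $q$ is exciting.

The hypothesis of [1] can be read in two ways, and both are covered here.

- If $\Omega$ is IE along a particular solution, Proposition 1 gives exponential convergence of all errors along it, at an assigned rate.
- If $\Omega$ is IE along all solutions, it is IE along $q=q_\star$. Then $q_\star$ is exciting, and Proposition 3 gives (6).

The improvement is strict on the two-link arm of [1]. With $g$ the gravitational acceleration, its model is
$$
M=\begin{bmatrix}\vartheta_1+2\vartheta_2\cos q_2&\vartheta_3+\vartheta_2\cos q_2\\ \vartheta_3+\vartheta_2\cos q_2&\vartheta_3\end{bmatrix},
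$$
$$
U=-g\vartheta_4\cos q_1-g\vartheta_5\cos(q_1+q_2),\qquad R=\operatorname{diag}\{\vartheta_6,\vartheta_7\}.
$$
Let $q_\star=\operatorname{col}(r,r)$, where $r$ is smooth, equals $\sin t$ on $[0,2\pi]$, and is constant for $t\ge7$.

*This reference is exciting.* On $[0,2\pi]$, the equation $W_{q_\star}\vartheta=0$ reads
$$
\begin{aligned}
-(\vartheta_1+\vartheta_3+3\vartheta_2\cos r)r-3\vartheta_2(1-r^2)\sin r+g\vartheta_4\sin r+g\vartheta_5\sin2r+\vartheta_6\dot r&=0,\\
-(2\vartheta_3+\vartheta_2\cos r)r+\vartheta_2(1-r^2)\sin r+g\vartheta_5\sin2r+\vartheta_7\dot r&=0.
\end{aligned}
$$
Each $r\in(-1,1)$ occurs with both signs of $\dot r$, so $\vartheta_6=\vartheta_7=0$. By analyticity, the remaining identities hold for all real $r$. Comparing orders of growth in the second gives $\vartheta_2=\vartheta_3=\vartheta_5=0$. The first then gives $\vartheta_1=\vartheta_4=0$. Hence Proposition 3 applies, with $p=\operatorname{col}(\sin t,\sin t)$.

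*The controllers of [1] do not satisfy (6) for this reference, for any $\lambda>0$.* Along $q=q_\star$, the two friction entries of $W_q^\top\dot q$ both equal $\dot r^2$. Thus $\Omega$ is not IE there, and the scalar regressor $\Delta$ of [1] vanishes.

Take $x(0)=\epsilon x_0$ and let $\epsilon\to0$. On bounded intervals $\Delta\to0$ uniformly, so $x/\epsilon$ converges to a solution of the error equations of [1] linearized with $\Delta=0$. Estimate (6) would pass to this linear system. For $t\ge7$, however, the friction columns of $W_{q_\star}$ vanish. The friction components of $\Gamma_0^{-1}\tilde\theta$, where $\Gamma_0$ is the adaptation gain of [1], are then constant in the linear system. Its transition matrix on $[0,7]$ is invertible, so these components are nonzero for some $x_0$. This contradicts (6).

## 6 Conclusions

For fully actuated EL systems satisfying Assumption 1, exponential tracking at an assigned rate requires neither excitation nor known plant bounds. A global exponential estimate that includes the parameter error is attained whenever the reference is interval exciting. This condition is necessary when the inertia basis functions are bounded.

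Compared with [1], the controllers use the larger force-balance regressor, and all of them use the auxiliary velocity $v$. Their gains are bounded along each solution, under the extra Lipschitz condition in the case of Proposition 2, but they can be large when the data are weakly informative. The results concern the exact model with exact measurements. We make no claim about robustness to noise or experimental performance.

## Appendix: Proof of Lemma 4

Since $p$ is periodic and exciting, $\int_0^PW_p^\top W_p>0$. Approximate $W_p$ in $\mathcal L_2[0,P]$ by a $C^1$ matrix function $\Psi_0$ that vanishes at both endpoints, closely enough that $J:=\int_0^P\Psi_0^\top W_p$ is invertible. Then $\Psi:=\Psi_0J^{-\top}$ satisfies $\int_0^P\Psi^\top W_p=I$.

Put $H:=\int_0^P\Psi(u)^\top W_q(t_0+u)\,du$. Integrate by parts, first using (4) and then using $W_q=\dot\Phi+\Phi$. With $q,\dot q,\Phi$ evaluated at $t_0+u$, this gives
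$$
H=\int_0^P\big[\Psi^\top B(q,\dot q)-\dot\Psi^\top A(q,\dot q)\big]du=\int_0^P(\Psi-\dot\Psi)^\top\Phi\,du.
$$
The first integral equals $I$ when $q=p$. The functions $A$ and $B$ are uniformly continuous near the compact orbit of $(p,\dot p)$. Hence there is $\delta>0$, independent of $t_0$, such that the hypothesis of the lemma implies $\|H-I\|\le1/2$.

Let $\kappa:=\int_0^P\|\Psi-\dot\Psi\|^2$. Applying the Cauchy–Schwarz inequality to the second integral gives, for every $\vartheta$,
$$
\tfrac14\|\vartheta\|^2\le\|H\vartheta\|^2\le\kappa\,\vartheta^\top\mathcal G(t_0+P)\vartheta.
$$
Since $G=I-(I+\mathcal G)^{-1}$, we obtain $G(t_0+P)\ge(1+4\kappa)^{-1}I$. The lemma holds with $\delta_0:=(1+4\kappa)^{-w}$. ∎
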